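# On the Learning Rate of Memory-Based Distributed SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Memory-based distributed stochastic gradient descent (M-DSGD) sends the largest coordinates of each update and stores the others. In the form analysed by Zhao, Gao and Li (2019), a stored gradient is multiplied by the learning rate in force when it is finally sent. Convergence is known for very slowly changing learning rates. In this paper, we determine exactly which Robbins–Monro schedules are safe for M-DSGD with top-K masks and any momentum. Cut time into blocks on which the learning rates sum to about one, and let $V_s$ be the total variation of the learning rate on block $s$. We prove that four standard convergence guarantees hold if and only if $V_s$, respectively, tends to zero in Cesàro mean, tends to zero, is square-summable, and is summable. The key step shows that top-K selection can realize the worst case of the error term in the transformation equation. For cosine warm restarts, we determine the worst-case error floor up to an absolute constant and show that a convex loss can tend to infinity. Random masks need no condition on the variation.

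## 1 Introduction

We consider training a model on data held by $p$ workers:
$$\min_{\mathbf w\in\mathbb R^d}F(\mathbf w):=\frac1p\sum_{k=1}^pF_k(\mathbf w),$$
where $F_k$ is the average of finitely many losses $f(\cdot;\zeta)$ stored on worker $k$. For uncompressed distributed SGD (DSGD), the standard convergence guarantees require only the conditions of Robbins and Monro (1951):
$$\sum_t\eta_t=\infty,\qquad\sum_t\eta_t^2<\infty.\tag{1}$$
The learning rate may otherwise rise and fall freely.

To save communication, memory-based methods send only $q$ of the $d$ coordinates and keep the remainder locally. One branch stores gradients already multiplied by the learning rate (Stich et al., 2018; Alistarh et al., 2018; Karimireddy et al., 2019). This is equivalent to rescaling the memory by $\eta_t/\eta_{t+1}$, as in Zheng et al. (2019). The other branch stores unscaled gradients (Aji and Heafield, 2017; Lin et al., 2018; Shi et al., 2019). The branches coincide for a constant learning rate, so constant-rate analyses cannot distinguish them.

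Zhao et al. (2019) analyse the second branch with momentum, under the name M-DSGD. They argue that the factor $\eta_t/\eta_{t+1}$ should be omitted for non-increasing schedules. Their general theorem requires $|\eta_t-\eta_{t+1}|$ to be at most of the order of the squared effective learning rate. They also recommend top-K masks, which keep the memory small. We know of no necessary condition on the schedule for this method.

In this paper, we ask what must be added to (1) when the memory does not contain the learning rate. Table 1 gives the answer in terms of the block variation $V_s$ of Definition 3.

**Table 1:** Necessary and sufficient conditions for top-K M-DSGD, among schedules satisfying (1).

| Objective | Guarantee | Condition |
|---|---|---|
| non-convex | weighted average of $\Vert\nabla F(\mathbf w_t)\Vert^2$ tends to $0$ | $\frac1S\sum_{s<S}V_s\to0$ |
| convex, unique minimizer | $\mathbf w_t\to\mathbf w^*$ | $V_s\to0$ |
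| non-convex | $F(\mathbf w_t)$ converges and $\nabla F(\mathbf w_t)\to0$ | $\sum_sV_s^2<\infty$ |
| convex | $\mathbf w_t$ converges to a minimizer | $\sum_sV_s<\infty$ |

Our contributions are the following.

- We prove the four equivalences for every momentum $\beta\in[0,1)$. For $\beta=0$, the first two conditions are necessary even with a single worker.
- For cosine warm restarts with cycle length $N$ and gradient bound $G$, we show that the worst-case floor on the gradient norm is $\Theta(G\min\{1,d/(qN)\})$. Decaying the peak learning rate does not remove it.
- We show that random masks satisfy all four guarantees under (1) alone.

The sufficiency proofs follow classical stochastic approximation. Blocks of fixed learning-rate mass are used by Kushner and Clark (1978). Differences of learning rates arise from summation by parts for Markovian noise (Benveniste et al., 1990). Wang et al. (1996) give necessary and sufficient conditions on an externally given noise sequence. Here the perturbation is generated by the algorithm, and the main work is to show which perturbations top-K selection can produce on a fixed smooth problem. All proofs are in the appendix.

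## 2 Preliminary

We write $\|\cdot\|$ for the Euclidean norm, $\odot$ for the coordinatewise product, $w^{(j)}$ for coordinate $j$ of $\mathbf w$, and $\mathbf e_j$ for the $j$th unit vector. Put $\kappa=1/(1-\beta)$. The Huber function $\phi(x)$ equals $x^2/2$ for $|x|\le1$ and $|x|-1/2$ otherwise.

**Definition 1** (admissible problem). Every loss has a Lipschitz gradient of norm at most $G$, and $F$ is bounded below. We denote the Lipschitz constant of $\nabla F$ by $L$.

**Definition 2** (schedule). A schedule is a deterministic positive sequence satisfying (1). We put
$$\Delta_t=\eta_t-\eta_{t+1},\qquad\gamma_t=\sum_{j\ge0}\beta^j\eta_{t+j}.$$

**Definition 3** (block variation). Let $t_0=0$, and let $t_{s+1}$ be the least $t$ with $\sum_{i=t_s}^{t-1}\eta_i\ge1$. Block $s$ is $B_s=\{t_s,\dots,t_{s+1}-1\}$, and
$$V_s=\sum_{t\in B_s}|\Delta_t|.$$

The sequence $V_s$ is bounded. Young's convolution inequality gives $\sum_t\gamma_t^2<\infty$. Together with $\gamma_t=\eta_t+\beta\gamma_{t+1}$, this yields
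$$\Gamma_s:=\sum_{t\in B_s}\gamma_t\to\kappa,\qquad\sum_s\epsilon_s^2<\infty,\quad\text{where }\epsilon_s^2:=\sum_{t=t_s}^{t_{s+1}}\gamma_t^2.\tag{2}$$

## 3 Memory-based Distributed SGD

Starting from $\mathbf g_{-1,k}=\mathbf u_{0,k}=0$, worker $k$ draws a fresh uniform mini-batch $\mathcal I_{t,k}$ in each iteration. M-DSGD then computes
$$\begin{aligned}
\mathbf g_{t,k}&=\beta\mathbf g_{t-1,k}+\tfrac1p\nabla f(\mathbf w_t;\mathcal I_{t,k}),\\
\mathbf u_{t+1,k}&=(\mathbf 1-\mathbf m_{t,k})\odot(\mathbf g_{t,k}+\mathbf u_{t,k}),\\
\mathbf w_{t+1}&=\mathbf w_t-\eta_t\sum_{k=1}^p\mathbf m_{t,k}\odot(\mathbf g_{t,k}+\mathbf u_{t,k}).
\end{aligned}$$
Until Section 7, $\mathbf m_{t,k}$ is the top-K mask, which selects the $q$ entries of $\mathbf g_{t,k}+\mathbf u_{t,k}$ of largest magnitude. None of our results depends on how ties are broken.

### 3.1 Relation to Methods That Store the Learning Rate

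When the memory contains the learning rate, all gradients computed at time $t$ receive the weight $\eta_t$. In M-DSGD, the weight depends on the transmission time, which depends on the data. The following example shows the consequence for cosine warm restarts (Loshchilov and Hutter, 2017):
$$\eta_{jN+i}=\alpha_jh_i,\qquad h_i=\frac{1+\cos(\pi i/N)}2,\qquad0\le i<N.\tag{3}$$
The peaks $\alpha_j$ are non-increasing and satisfy (1). Note that $\sum_ih_i=(N+1)/2$.

**Example 1.** Let $p=d=2$, $q=1$, $\beta=0$ and $N\ge3$. Choose $\frac1{N+1}<r'<\frac1N<r<\frac1{N-1}$, and use exact gradients of the convex losses
$$F_1(\mathbf w)=w^{(1)}+rw^{(2)},\qquad F_2(\mathbf w)=-F_1(\mathbf w)+(r-r')\phi(w^{(2)}).$$
While $w^{(2)}\ge1$, these gradients are $(1,r)$ and $-(1,r')$. Worker 1 sends its second coordinate every $N$ steps, always at the smallest learning rate of the cycle. Worker 2 sends it every $N+1$ steps and visits all phases equally often. Since the peaks are monotone, after $J$ cycles
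$$w^{(2)}_{JN}-w_0^{(2)}=\frac12\Big(r'\frac{N+1}2-rNh_{N-1}\Big)\sum_{j<J}\alpha_j+O(1).$$
The bracket exceeds $\frac12-\frac38$, because $h_{N-1}\le\frac14$. Thus, for large $w_0^{(2)}$, the iterates stay in the region $w^{(2)}\ge1$ and $F(\mathbf w_t)\to\infty$.

## 4 Transformation Equation

Write $\tilde{\mathbf g}_t=\sum_k\mathbf g_{t,k}$ and $\tilde{\mathbf u}_t=\sum_k\mathbf u_{t,k}$. The next lemma is the transformation equation of Zhao et al. (2019). We take the bounded solution of their coefficient recursion, which exists for every schedule.

**Lemma 1.** Let $\mathbf z_t=\mathbf w_t-\beta\gamma_t\tilde{\mathbf g}_{t-1}-\eta_t\tilde{\mathbf u}_t$ and $U=2d\kappa G/q$. Then
$$\mathbf z_{t+1}=\mathbf z_t-\gamma_t\nabla F(\mathbf w_t)+\mathbf n_t+\Delta_t\tilde{\mathbf u}_{t+1},\tag{4}$$
where $\mathbf n_t$ is a martingale difference with $\|\mathbf n_t\|\le2G\gamma_t$. Moreover, $\|\tilde{\mathbf u}_t\|\le U$ and $\|\mathbf w_t-\mathbf z_t\|\le U\gamma_t$.

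The last term of (4) displaces the iterate by at most $UV_s$ during block $s$. Its cost in the objective is quadratic in this displacement.

**Lemma 2.** Let $M_s=\max_{t_s\le t\le t_{s+1}}\|\nabla F(\mathbf w_t)\|$. There are constants $c,C>0$ and an almost surely square-summable sequence $E_s\ge0$ such that, with $R_s=UV_s+E_s$ and for all large $s$,
$$F(\mathbf w_{t_{s+1}})\le F(\mathbf w_{t_s})-cM_s^2+CR_s^2,\tag{5}$$
$$\max_{t_s\le t\le t_{s+1}}\|\mathbf w_t-\mathbf w_{t_s}\|\le C(M_s+R_s).\tag{6}$$

One might hope to improve on $UV_s$ by cancellation, since the $\Delta_t$ telescope and the mask rule does not use the learning rate. The next lemma rules this out.

**Lemma 3.** Fix a schedule, $\beta\in[0,1)$, $p\ge3$, $q\ge2$ and $d\ge q+2$. There are $\nu>0$ and numbers $\bar a_t\in[\frac12,\kappa]$ with the following property. Let $H:\mathbb R\to\mathbb R$ be bounded below with a bounded Lipschitz derivative. Let $\mathcal T$ be any set of times, no two of them consecutive. Then some admissible problem with one loss per worker has
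$$F(\mathbf w)=H(w^{(1)})+\nu\sum_{j\ge2}\phi(w^{(j)}),$$
and M-DSGD started at $\mathbf e_{q+2}$ satisfies $\tilde u^{(1)}_{t+1}=\bar a_t\mathbb 1\{t\in\mathcal T\}$ for all $t$.

Thus the way $F$ is divided among the workers can decide when a coordinate is held back. Holding it just before decreases of the learning rate produces a drift of order $V_s$ per block. The local losses in this construction depend on the schedule and need not be convex, even when $F$ is.

## 5 Convergence

Fix a schedule, $\beta\in[0,1)$, $p\ge3$, $q\ge2$ and $d\ge q+2$. We say that a statement is *guaranteed* for a class if it holds almost surely on every admissible problem in that class, from every initial point. The "if" parts below hold for all $p\ge1$ and $1\le q\le d$.

**Theorem 1** (non-convex case, random iterate). The convergence
$$\mathcal G_T:=\frac{\sum_{t<T}\gamma_t\|\nabla F(\mathbf w_t)\|^2}{\sum_{t<T}\gamma_t}\to0$$
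is guaranteed if and only if $\frac1S\sum_{s<S}V_s\to0$. Equivalently, the condition is $\sum_{t<T}|\Delta_t|=o\big(\sum_{t<T}\eta_t\big)$.

Since $\mathcal G_T\le G^2$ and our counterexample is deterministic, the same condition characterizes $\mathbb E\mathcal G_T\to0$. This is the notion of convergence in the general theorem of Zhao et al. (2019).

**Theorem 2** (convex case, unique minimizer). For convex $F$ with a unique minimizer $\mathbf w^*$, the convergence $\mathbf w_t\to\mathbf w^*$ is guaranteed if and only if $V_s\to0$.

We use this class because global strong convexity is incompatible with bounded gradients. Our counterexample is strongly convex near its minimizer.

**Theorem 3** (non-convex case, last iterate). It is guaranteed that $F(\mathbf w_t)$ has a finite limit and $\nabla F(\mathbf w_t)\to0$ if and only if $\sum_sV_s^2<\infty$. If the sum diverges, then $F(\mathbf w_t)\to+\infty$ on some admissible problem.

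For ordinary SGD, this conclusion holds under (1) alone (Bertsekas and Tsitsiklis, 2000).

**Theorem 4** (convex case). For convex $F$ with a minimizer, convergence of $\mathbf w_t$ to a minimizer is guaranteed if and only if $\sum_sV_s<\infty$.

Every non-increasing schedule satisfies all four conditions. This confirms, as far as convergence is concerned, the proposal of Zhao et al. (2019) to omit the rescaling for such schedules. It includes step decay with arbitrarily abrupt drops.

For oscillating schedules the conditions separate. Consider
$$\eta_t=(t+1)^{-a}\Big(1+\tfrac12(-1)^t(t+1)^{-b}\Big),\qquad\tfrac12<a<1,\quad0\le b<1.$$
Here $V_s\asymp s^{-b/(1-a)}$. The guarantees of Theorems 1 and 2 hold exactly for $b>0$, that of Theorem 3 for $b>(1-a)/2$, and that of Theorem 4 for $b>1-a$. The earlier condition $|\Delta_t|=O(\gamma_t^2)$ requires $b\ge a$.

Sampling noise can replace the differences between workers in the counterexamples.

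**Proposition 1** (one worker). The conditions of Theorems 1 and 2 are also necessary when $p=1$, $\beta=0$, $q=4$, $d=5$ and the batch size is one.

## 6 M-DSGD meets warm restarts

Example 1 shows that the schedule (3) is unsafe. We now determine how large the resulting error can be.

**Theorem 5.** Use the schedule (3) with $N\ge32$. Let $d\ge4q$ and $\beta\in[0,1)$.

1. On every admissible problem, almost surely,
$$\limsup_{T\to\infty}\sqrt{\mathcal G_T}\le G\min\Big\{1,\frac{8d}{qN}\Big\}.$$
2. There is an admissible problem with four workers, exact gradients and convex $F$, and an initial point, such that $F(\mathbf w_t)\to\infty$ and
$$\|\nabla F(\mathbf w_t)\|\ge c_0G\min\Big\{1,\frac d{qN}\Big\}\quad\text{for all }t.$$
Here $c_0>0$ is an absolute constant.

The order of the floor is independent of the momentum and of the peaks $\alpha_j$. It is small only when a cycle is much longer than the compression ratio $d/q$.

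## 7 Choice of $\mathbf m_{t,k}$

Top-K masks minimize the norm of the memory in each step, but they make transmission times depend on the data. Either of two changes removes the resulting restriction on the schedule.

**Proposition 2.** All four guarantees of Section 5 hold for every schedule in each of the following cases.

1. Each mask selects a uniformly random set of $q$ coordinates, independently of the past and of the current samples.
2. Top-K masks are used, and $\mathbf u_{t+1,k}$ is multiplied by $\eta_t/\eta_{t+1}$.

The second case is standard error feedback and is included for comparison. The first shows that a bound on the size of the memory does not determine which schedules are safe. Random and top-K masks obey the same mean-square memory bound.

## 8 Conclusion

In this paper, we characterize the Robbins–Monro schedules for which top-K M-DSGD converges. Four standard guarantees correspond to four different conditions on the block variation of the learning rate. Non-increasing schedules satisfy all of them. Cosine warm restarts with a fixed cycle length satisfy none, and their worst-case error floor is set by the ratio of the compression factor to the cycle length. Random masks or a rescaled memory restore all four guarantees.

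## Appendix A. Proofs for Section 4

### A.1 Proof of Lemma 1

The updates give $\mathbf w_{t+1}=\mathbf w_t-\eta_t(\tilde{\mathbf g}_t+\tilde{\mathbf u}_t-\tilde{\mathbf u}_{t+1})$. Using $\gamma_t=\eta_t+\beta\gamma_{t+1}$, we obtain
$$\mathbf z_{t+1}-\mathbf z_t=-\gamma_t(\tilde{\mathbf g}_t-\beta\tilde{\mathbf g}_{t-1})+\Delta_t\tilde{\mathbf u}_{t+1}.$$
The vector in parentheses is an unbiased estimate of $\nabla F(\mathbf w_t)$ with norm at most $G$. This proves (4).

Let $\varrho=\sqrt{1-q/d}\le1-q/(2d)$. Since $\|\mathbf g_{t,k}\|\le\kappa G/p$, we have
$$\|\mathbf u_{t+1,k}\|\le\varrho(\|\mathbf u_{t,k}\|+\kappa G/p).$$
Hence $\|\tilde{\mathbf u}_t\|\le U-\kappa G$. The bound on $\mathbf w_t-\mathbf z_t$ follows from $\eta_t\le\gamma_t$. ∎

### A.2 Proof of Lemma 2

Lemma 1 implies
$$\sum_t\mathbb E\big(\|\mathbf n_t\|^2+\|\mathbf w_t-\mathbf z_t\|^2\big)<\infty.\tag{7}$$
With maxima over $t_s\le t\le t_{s+1}$, set
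$$E_s=2\max_t\|\mathbf w_t-\mathbf z_t\|+\max_t\Big\|\sum_{i=t_s}^{t-1}\mathbf n_i\Big\|.$$
Doob's inequality and (7) give $\sum_s\mathbb EE_s^2<\infty$.

Take $s$ so large that $\frac12\le\Gamma_s\le2\kappa$ and $L\gamma_t\le1$ on the block. Define $\hat{\mathbf w}_t=\mathbf w_{t_s}-\sum_{i=t_s}^{t-1}\gamma_i\nabla F(\mathbf w_i)$. By (4), $\|\hat{\mathbf w}_t-\mathbf w_t\|\le R_s$, which proves (6). Smoothness gives
$$F(\hat{\mathbf w}_{t+1})\le F(\hat{\mathbf w}_t)-\frac{\gamma_t}2\|\nabla F(\hat{\mathbf w}_t)\|^2+\frac{\gamma_t}2L^2R_s^2.$$

Let $Q=\sum_{t\in B_s}\gamma_t\|\nabla F(\hat{\mathbf w}_t)\|^2$. Some $t\in B_s$ has $\|\nabla F(\hat{\mathbf w}_t)\|\le\sqrt{2Q}$. The path $\hat{\mathbf w}_t$ has length at most $\sqrt{2\kappa Q}+2\kappa LR_s$. Therefore $M_s$ and all the norms $\|\nabla F(\hat{\mathbf w}_t)\|$ are at most $C_1(\sqrt Q+R_s)$, where $C_1$ depends only on $L$ and $\kappa$.

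Sum the descent inequality and then move from $\hat{\mathbf w}_{t_{s+1}}$ to $\mathbf w_{t_{s+1}}$. This gives
$$F(\mathbf w_{t_{s+1}})-F(\mathbf w_{t_s})\le-\frac Q2+\Big(\kappa L^2+\frac L2\Big)R_s^2+C_1(\sqrt Q+R_s)R_s\le-\frac Q4+C_2R_s^2.$$
Finally, $Q\ge M_s^2/(2C_1^2)-R_s^2$, which proves (5). ∎

### A.3 Proof of Lemma 3

We use one coordinate as a clock, so that a fixed loss can have a prescribed gradient at each time.

**The clock.** Let $0<\nu\le\min\{1,(4\kappa^2\sup_t\eta_t)^{-1}\}$, and define
$$x_0=1,\qquad x_{t+1}=x_t-\nu\eta_t\sum_{j=0}^t\beta^jx_{t-j}.\tag{8}$$
We claim that $\frac{1+\beta}2x_t\le x_{t+1}<x_t$. If this holds before time $t$, the sum in (8) is positive and at most $x_t\sum_j(\frac{2\beta}{1+\beta})^j\le2\kappa x_t$. The claim at time $t$ follows.

Thus $x_t$ is positive and strictly decreasing, and (8) is uncompressed momentum descent on $\nu\phi$. Put $r_t=\frac13\min_{i\ne t}|x_i-x_t|$. Then $r_t>0$ and $\sum_tr_t\le\frac13$.

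**Prescribing gradients.** Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Suppose a fixed coordinate of the points $\mathbf w_t$ equals $x_t$, and let $\mathbf c_t$ be vectors with $\|\mathbf c_t\|=O(r_t)$. Define
$$\psi(\mathbf w)=\sum_t\chi\big(\|\mathbf w-\mathbf w_t\|/r_t\big)\langle\mathbf c_t,\mathbf w-\mathbf w_t\rangle.\tag{9}$$
The terms have disjoint supports. Term $t$ has gradient of norm at most $C_0\|\mathbf c_t\|$ and Hessian of norm at most $C_0\|\mathbf c_t\|/r_t$, with $C_0$ absolute. Hence $\nabla\psi$ is Lipschitz, $\|\nabla\psi\|\le C_0\sup_t\|\mathbf c_t\|$, and $\nabla\psi(\mathbf w_t)=\mathbf c_t$.

We may therefore first run M-DSGD with corrections $\mathbf c_t$ added to a worker's gradients, provided that one coordinate follows (8). We then build (9) on that trajectory and add it to the worker's loss. By induction, the run on the resulting fixed losses is the same trajectory. If the corrections sum to zero over the workers, $F$ is unchanged.

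**The construction.** Let $J=\{1,\dots,q+1\}$ and $\ell(\mathbf w)=\sum_{j\in J}w^{(j)}$. Before corrections, set $F_1/p=\ell$. Split the separable function $F-\ell$ by giving its terms in coordinates $1,\dots,q$ to $F_2/p$ and its other terms to $F_3/p$. Further workers have zero loss.

Set $j_t=1$ for $t\in\mathcal T$. Otherwise choose $j_t\in\{2,3\}$ different from $j_{t-1}$. Then consecutive $j_t$ always differ. Put $\delta_t=\min\{r_t,r_{t+1}\}$ and
$$\mathbf c_t=-\delta_t\mathbf e_{j_t}+\beta\delta_{t-1}\mathbf e_{j_{t-1}},$$
omitting the second term at $t=0$. Then $\|\mathbf c_t\|\le2r_t$. Add $\mathbf c_t$ to the gradient of $F_1/p$, and subtract each of its coordinates from whichever of workers 2 and 3 owns that coordinate.

Coordinates beyond $q+2$ stay at zero. Workers 2 and 3 each have at most $q$ nonzero entries, so their memories vanish. Coordinate $q+2$ therefore follows (8).

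Worker 1 has momentum $\kappa_t\mathbf 1_J-\delta_t\mathbf e_{j_t}$, where $\kappa_t=\sum_{i\le t}\beta^i$. Put $\bar a_t=\kappa_t-\delta_t\in[\frac12,\kappa]$. Suppose its memory is nonnegative and supported on $j_{t-1}$. After the memory is added, entry $j_t$ equals $\bar a_t<\kappa_t$, while the other $q$ entries in $J$ are at least $\kappa_t$. Those $q$ entries are sent, so $\mathbf u_{t+1,1}=\bar a_t\mathbf e_{j_t}$. Induction completes the proof. ∎

## Appendix B. Proofs for Section 5

### B.1 Sufficiency in Theorems 1–4

**Theorem 1.** Since $V_s$ is bounded, the condition implies $\sum_{s<S}R_s^2=o(S)$. Summing (5) gives $\sum_{s<S}M_s^2=o(S)$. Now use $\Gamma_s\to\kappa$.

**Theorem 2.** Fix $r>0$, and let $r\theta>0$ be the minimum of $F-F(\mathbf w^*)$ on the sphere of radius $r$ about $\mathbf w^*$. On and outside this sphere, convexity gives
$$F(\mathbf w)-F(\mathbf w^*)\ge\theta\|\mathbf w-\mathbf w^*\|,\qquad\|\nabla F(\mathbf w)\|\ge\theta.$$
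We have $R_s\to0$. By (5), for large $s$ the gap $F(\mathbf w_{t_s})-F(\mathbf w^*)$ falls by at least $c\theta^2/2$ whenever it exceeds $Gr$. Otherwise it rises by at most $o(1)$. Its limit superior is therefore at most $Gr$.

As $r$ is arbitrary, the gap tends to zero and $\mathbf w_{t_s}\to\mathbf w^*$. Then (5) gives $M_s\to0$, and (6) gives $\mathbf w_t\to\mathbf w^*$.

**Theorem 3.** Here $\sum_sR_s^2<\infty$. Since $F$ is bounded below, (5) shows that $F(\mathbf w_{t_s})$ converges and $\sum_sM_s^2<\infty$. By (6), the whole sequence $F(\mathbf w_t)$ converges.

**Theorem 4.** Let $\mathbf w^*$ be a minimizer and $X_t=\|\mathbf z_t-\mathbf w^*\|^2$. Write $\mathbb E_t$ for expectation given the past. From (4), convexity and $2\sqrt{X_t}\le1+X_t$,
$$\mathbb E_tX_{t+1}\le(1+U|\Delta_t|)X_t+U|\Delta_t|+2G\gamma_t\|\mathbf w_t-\mathbf z_t\|+3\big(G^2\gamma_t^2+\mathbb E_t\|\mathbf n_t\|^2+U^2\Delta_t^2\big).$$
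Robbins and Siegmund (1971) show that a nonnegative adapted sequence with $\mathbb E_tX_{t+1}\le(1+a_t)X_t+b_t$ converges almost surely if $a_t,b_t$ are nonnegative, adapted and almost surely summable. This applies by (7).

Using a countable dense set of minimizers, we find that almost surely $\|\mathbf w_t-\mathbf w^*\|$ converges for every minimizer. The iterates are bounded, and by Theorem 3 every cluster point is a minimizer. The iterates therefore converge to that point. ∎

### B.2 Necessity in Theorems 1, 2 and 4

Apply Lemma 3, and write $y_t=w_t^{(1)}$, $Y_t=z_t^{(1)}$ and $a_t=\tilde u_{t+1}^{(1)}$. Then $Y_0=0$ and
$$Y_{t+1}=Y_t-\gamma_tH'(y_t)+\Delta_ta_t,\qquad y_t-Y_t=\gamma_t\sum_{j=1}^t\beta^jH'(y_{t-j})+\eta_ta_{t-1}.\tag{10}$$

**Theorem 4.** If $\sum_t|\Delta_t|=\infty$, the positive $\Delta_t$ have infinite sum, because $\sum_t\Delta_t$ converges. They have infinite sum on at least one parity class. Let $\mathcal T$ consist of the times in that class with $\Delta_t>0$, and take $H=0$. Then $y_t\to\infty$.

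**The set $\mathcal T$ for Theorems 1–3.** In each block, discard the last time and all times with $\Delta_t\le0$. Of the remaining times, keep the parity class with the larger sum of $\Delta_t$. No two kept times are consecutive.

The positive $\Delta_t$ in $B_s$ sum to $(V_s+\eta_{t_s}-\eta_{t_{s+1}})/2$, and each is at most $\epsilon_s$. Consequently
$$P_s:=\sum_{t\in B_s}\Delta_ta_t\ge\frac{V_s}8-\epsilon_s.\tag{11}$$
Every term of $P_s$ is nonnegative and independent of $H$, and $P_s\le\kappa\sum_{t\in B_s}\eta_t$.

**Theorem 2.** Take $H=\phi$. By (10),
$$P_s=Y_{t_{s+1}}-Y_{t_s}+\sum_{t\in B_s}\gamma_t\phi'(y_t).\tag{12}$$
If $\mathbf w_t\to0$, then $P_s\to0$, and (11) gives $V_s\to0$.

**Theorem 1.** Again take $H=\phi$, and suppose $\mathcal G_T\to0$. By Cauchy–Schwarz,
$$\sum_{t<t_S}\gamma_t|\phi'(y_t)|=o(S).$$
The distance travelled by $Y_t$ in a block is bounded, and $y_t-Y_t\to0$. Suppose $|Y_{t_S}|\ge\theta S$ for some $\theta>0$ and infinitely many $S$. Then $|y_t|\ge1$ throughout $\Omega(S)$ blocks before each such $S$, contradicting the last display. Hence $Y_{t_S}=o(S)$. Summing (12) gives $\sum_{s<S}P_s=o(S)$, and (11) gives $\sum_{s<S}V_s=o(S)$. ∎

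### B.3 Necessity in Theorem 3

Suppose $\sum_sV_s^2=\infty$. By (2) and (11), $\sum_sP_s^2=\infty$. We build a staircase $H$ of infinite height which the iterates climb.

Put $\lambda=1/(2\kappa)$. Choose $s_0\ge1$ such that $\Gamma_s\le2\kappa$ and $P_s\le2\kappa$ for $s\ge s_0$. Start with $H'=0$ and run (10) block by block. Call block $s$ *active* if $s\ge s_0$ and
$$\max_{t\le t_s}y_t\le Y_{t_s}+P_s/4.$$
At the start of an active block, add to $H'$ a nonnegative triangular bump with slopes $\pm\lambda$ and support $[Y_{t_s}+P_s/4,\;Y_{t_s}+P_s/2]$. Its height is $\lambda P_s/8\le1$, and its area is $\lambda P_s^2/64$. It vanishes at all previous iterates, so the past trajectory is unchanged.

**The iterates pass every bump.** We show inductively that all bumps from earlier blocks lie in $(-\infty,Y_{t_s}]$. This makes their interiors disjoint, so $H'$ is $\lambda$-Lipschitz with values in $[0,1]$. By (10), we then have $0\le y_t-Y_t\le2\kappa\gamma_t$.

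In an inactive block, induction on $t$ gives $y_t\ge Y_t\ge Y_{t_s}$ and $H'(y_t)=0$. Thus $Y_t$ is non-decreasing and gains $P_s$.

In an active block, the current $H'$ vanishes at $Y_{t_s}$ and is at most $\lambda P_s/4$ on $[Y_{t_s}-P_s/4,\infty)$. Induction on $t$ shows that $y_t$ stays in this interval, since the terms $\gamma_tH'(y_t)$ sum to at most $\Gamma_s\lambda P_s/4\le P_s/4$.

In both cases,
$$Y_{t_{s+1}}\ge Y_{t_s}+\tfrac34P_s,\qquad\max_{t_s\le t\le t_{s+1}}y_t\le Y_{t_{s+1}}+D_s,\tag{13}$$
where $D_s=2\kappa\epsilon_s+\frac14P_s\mathbb 1\{s\text{ is active}\}$. The first inequality closes the induction.

**The total height is infinite.** If $s\ge s_0$ is inactive, then by (13) some $i<s$ satisfies
$$Y_{t_{i+1}}+D_i>Y_{t_s}+\frac{P_s}4\ge Y_{t_{i+1}}+\frac14\sum_{j=i+1}^sP_j.$$
Assign $s$ to one such $i$. The values $P_s$ assigned to $i$ sum to at most $4D_i$, so their squares sum to at most $16D_i^2$.

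If $\sum_{s\text{ active}}P_s^2$ were finite, then $\sum_iD_i^2$ would be finite, and so would $\sum_sP_s^2$. This is a contradiction. Hence $H(y)=\int_{-\infty}^yH'$ tends to infinity as $y\to\infty$. It is nonnegative and has a bounded Lipschitz derivative, so Lemma 3 applies to it.

Finally, $\sum_sP_s=\infty$ and (13) give $Y_{t_s}\to\infty$. Since $y_t\ge Y_{t_s}-P_s/4$ on block $s$, we conclude that $F(\mathbf w_t)\ge H(y_t)\to\infty$. ∎

### B.4 Proof of Proposition 1

Take $x_t,r_t,\nu,\chi$ from Appendix A.3 with $\beta=0$. Let $K_t=1+4\sum_{i<t}\eta_i$. Put $\delta_t=-r_t^2/K_t$ if $\Delta_t>0$, and $\delta_t=r_t^2/K_t$ otherwise. Then $|\delta_t|\le1/9$. Define
$$\ell(\mathbf w)=w^{(1)}+w^{(2)}+\sum_t\delta_tw^{(1)}\chi\Big(\frac{|w^{(1)}|}{2K_t}\Big)\chi\Big(\frac{|w^{(4)}-w^{(5)}-x_t|}{r_t}\Big),$$
$$\Phi(\mathbf w)=\phi(w^{(4)}+w^{(5)})+\tfrac\nu2\phi(w^{(4)}-w^{(5)}).$$
As for (9), $\nabla\ell$ is bounded and Lipschitz. With an independent uniform sign $\sigma$, sample the loss
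$$\begin{cases}\Phi+10\sigma(w^{(3)}+w^{(4)}+w^{(5)})+4\phi(w^{(3)})+\ell&\text{with probability }\frac14\text{ (type I)},\\[2pt]\Phi+10\sigma(w^{(4)}+w^{(5)})+\frac43\phi(w^{(1)})+\frac43\phi(w^{(2)})-\frac13\ell&\text{with probability }\frac34\text{ (type II)}.\end{cases}$$
This is uniform sampling from eight losses. Their mean is $F=\Phi+\sum_{j\le3}\phi(w^{(j)})$, which is convex with unique minimizer $0$.

Start at $\mathbf e_4$. The following facts hold by simultaneous induction.

- We have $w_t^{(4)}-w_t^{(5)}=x_t$ and $|w_t^{(1)}|\le K_t$. Hence $\nabla\ell(\mathbf w_t)=(1+\delta_t,1,0,0,0)$.
- A type II step has zero third entry, so it empties the memory.
- A type I step sends coordinates 3, 4 and 5. It holds either $1+\delta_t$ in coordinate 1 or $1$ in coordinate 2, because a previously held coordinate now has value at least $16/9$ and is sent.

From empty memory, a type I step holds coordinate 1 exactly when $\Delta_t>0$. Thus $a_t=u_{t+1,1}^{(1)}\ge0$ satisfies
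$$\mathbb Ea_t\ge\tfrac3{16}\cdot\tfrac89=\tfrac16\quad\text{if }\Delta_t>0,\qquad\mathbb Ea_t\le\tfrac1{16}\cdot\tfrac{10}9<\tfrac1{12}\quad\text{otherwise}.$$
For $P_s=\sum_{t\in B_s}\Delta_ta_t$, it follows that $\mathbb EP_s\ge V_s/24-\epsilon_s$.

Identity (12) now has the extra term $-\sum_{t\in B_s}n_t^{(1)}$. The series $\sum_t\mathbf n_t$ converges almost surely, and its terms are $O(\gamma_t)$. The arguments of Appendix B.2 therefore show that the two guarantees imply, respectively, $\frac1S\sum_{s<S}P_s\to0$ and $P_s\to0$ almost surely. The $P_s$ are uniformly bounded, so we may take expectations. ∎

## Appendix C. Proof of Theorem 5

### C.1 Upper bound

Write $G_t=\|\nabla F(\mathbf w_t)\|$. Smoothness and Lemma 1 give
$$F(\mathbf z_{t+1})\le F(\mathbf z_t)-\gamma_tG_t^2+U|\Delta_t|G_t+\langle\nabla F(\mathbf w_t),\mathbf n_t\rangle+O(\gamma_t^2+\gamma_{t+1}^2).$$
The martingale terms have an almost surely convergent sum. Hence
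$$\sum_{t<T}\gamma_tG_t^2\le U\sum_{t<T}|\Delta_t|G_t+O(1).$$

On cycle $j$ we have $\sum|\Delta_t|\le2\alpha_j$ and $\sum\eta_t\ge N\alpha_j/2$. Also $|G_{t+1}-G_t|=O(\eta_t)$, so $G_t$ varies by $O(\alpha_j)$ on the cycle. Using $\sum_j\alpha_j^2<\infty$, and then $\eta_t=\gamma_t-\beta\gamma_{t+1}$, we get
$$\sum_{t<T}|\Delta_t|G_t\le\frac4N\sum_{t<T}\eta_tG_t+O(1)=\frac4{\kappa N}\sum_{t<T}\gamma_tG_t+O(1).$$
Cauchy–Schwarz now gives $\mathcal G_T\le\frac{8dG}{qN}\sqrt{\mathcal G_T}+o(1)$. Together with $\mathcal G_T\le G^2$, this proves part 1.

### C.2 Lower bound

Put
$$n=\min\{\lfloor d/(2q)\rfloor,\lfloor N/2\rfloor\}\ge2,\qquad n'=\lceil n/16\rceil,\qquad l=\lfloor N/n\rfloor+1.$$
Then $N/n<l\le2N/n$, $n'\le N/16$ and $(n'-1)l<N/8$. Form $n$ *fast* groups and $n'$ *slow* groups of $q$ coordinates each. Since $q(n+n')<d$, coordinate $d$ can be reserved for the clock.

**A timetable that top-K follows.** For $0\le i<n'$, serve slow group $i$ at the integer times $t\equiv-1-il\pmod N$. These slow times are at least $l$ apart. At all other times, serve the fast groups in round-robin order.

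The age of a group at time $t$ is the time since its last service before $t$. Let $A_t$ be the largest age of a fast group. It is $N$-periodic and lies in $[n,2n]$. It increases by one after a slow time and does not increase after a fast time. Thus, for a slow time $t$ and $1\le j<N$,
$$A_{t-j}\ge A_t-j/l>A_t(1-j/N).\tag{14}$$

Let $\mathbf b$ equal $1$ on the fast groups and $0$ outside all groups. On the slow group served at time $t$, let it be slightly larger than $A_t/N$, and at most $3n/N$. Under the constant input $\mathbf b$, a group's accumulated value is its age times its entry of $\mathbf b$. By (14), if the excess is small enough, a slow group's value exceeds the largest fast value at its service times and is strictly below it at all other times. The scheduled group is therefore always strictly largest.

Let $\mathbf b'$ be the restriction of $\mathbf b$ to the slow groups. We have $\|\mathbf b\|^2\le4qn$ and $\|\mathbf b'\|^2\ge qn'(n/N)^2$. Hence
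$$\|\mathbf b'\|\ge\frac n{8N}\|\mathbf b\|.\tag{15}$$

**Entering the timetable from empty memory.** Let $\mathbf u^*$ be the timetable's memory just before time $0$. Prescribe for worker 1
$$\mathbf g_{0,1}=\theta_0(\mathbf b+\mathbf u^*),\qquad\mathbf g_{t,1}=\theta_t\mathbf b\quad(t\ge1),\qquad\theta_t=\min\{1,\theta_0(1+\omega)^t\}.$$
All ages are at most $N$. The accumulated values are therefore within a factor $(1+\omega)^N$ of $\theta_t$ times their timetable values. For small $\omega>0$, top-K follows the timetable exactly.

Write $\hat{\mathbf b}=(1-\beta)\mathbf b$ and $\hat{\mathbf b}'=(1-\beta)\mathbf b'$. The corrections $\mathbf c_t=\mathbf g_{t,1}-\beta\mathbf g_{t-1,1}-\hat{\mathbf b}$ vanish for large $t$. For small $\theta_0$ and $\omega$, they have norm at most $2\|\hat{\mathbf b}\|$.

**The problem.** Choose $\nu$ as in Appendix A.3, with also $\nu\le\|\hat{\mathbf b}\|$. With $\psi$ given by (9), set
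$$\begin{aligned}F_1/4&=\langle\hat{\mathbf b},\mathbf w\rangle+\psi(\mathbf w),&F_2/4&=-\langle\hat{\mathbf b}-\hat{\mathbf b}',\mathbf w\rangle-\psi(\mathbf w),\\F_3/4&=-\langle\hat{\mathbf b}',\mathbf w\rangle+\tfrac12\phi(\langle\hat{\mathbf b}',\mathbf w\rangle),\qquad&F_4/4&=\nu\phi(w^{(d)}).\end{aligned}$$
Then $F=\frac12\phi(\langle\hat{\mathbf b}',\mathbf w\rangle)+\nu\phi(w^{(d)})$ is convex. We may take $G$ to be an absolute multiple of $\|\hat{\mathbf b}\|$. With $w_0^{(d)}=1$, coordinate $d$ follows (8).

First compute the increments of the run with the gradient of $F_3/4$ fixed at $-\hat{\mathbf b}'/2$, its value where $\langle\hat{\mathbf b}',\mathbf w\rangle\ge1$. The workers contribute to $\langle\mathbf b',\mathbf w_t-\mathbf w_0\rangle$ as follows.

- Worker 1 eventually sends a total of $N\mathbf b'$ on the slow groups in each cycle. It does so within $5N/32$ steps of the next restart, where $h_i\le(5\pi/64)^2<1/16$. Cycle $j$ contributes at least $-\alpha_jN\|\mathbf b'\|^2/16$.
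- Worker 2 has absolutely summable momentum on the slow groups, so its total contribution is bounded. Worker 4 contributes nothing.
- Worker 3 has momentum $-(1-\beta^{t+1})\mathbf b'/2$, supported on $qn'$ coordinates. As in Appendix A.1, its memory has norm at most $n'\|\mathbf b'\|$. By summation by parts, cycle $j$ contributes at least $\alpha_j(N/4-2n')\|\mathbf b'\|^2$, up to errors with bounded partial sums.

Since $2n'\le N/8$, we obtain
$$\langle\mathbf b',\mathbf w_t-\mathbf w_0\rangle\ge\frac N{16}\|\mathbf b'\|^2\sum_{j<\lfloor t/N\rfloor}\alpha_j-O(1)\to\infty.$$
Now choose $\mathbf w_0$ so that $\langle\hat{\mathbf b}',\mathbf w_t\rangle\ge1$ for all $t$, and build $\psi$ on this trajectory. The computed run is then the true run, and $F(\mathbf w_t)\to\infty$. By (15),
$$\|\nabla F(\mathbf w_t)\|\ge\tfrac12\|\hat{\mathbf b}'\|\ge\frac n{16N}\|\hat{\mathbf b}\|.$$
Since $n\ge\frac14\min\{d/q,N\}$, this proves part 2. ∎

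## Appendix D. Proof of Proposition 2

It suffices to obtain (4) without its last term, for coefficients and auxiliary iterates satisfying (2) and (7). Lemma 2 and the sufficiency proofs of Theorems 2–4 then apply with $V_s$ and $\Delta_t$ replaced by zero. The guarantee of Theorem 1 follows from $\nabla F(\mathbf w_t)\to0$.

**Random masks.** Let $\delta=q/d$ and $\bar\eta_t=\delta\sum_{j\ge0}(1-\delta)^j\eta_{t+j}$. Then $\bar\eta_t=\delta\eta_t+(1-\delta)\bar\eta_{t+1}$. This sequence is square-summable, and its sums over $B_s$ tend to one. The updates give
$$\mathbf w_{t+1}-\bar\eta_{t+1}\tilde{\mathbf u}_{t+1}=\mathbf w_t-\bar\eta_t(\tilde{\mathbf u}_t+\tilde{\mathbf g}_t)-(\eta_t-\bar\eta_{t+1})\sum_k(\mathbf m_{t,k}-\delta\mathbf 1)\odot(\mathbf g_{t,k}+\mathbf u_{t,k}).$$
The last term is a martingale difference. The memory recursion of Appendix A.1 holds for root-mean-square norms, so these differences have summable second moments. Define $\gamma_t$ and $\mathbf z_t$ with $\bar\eta_t$ in place of $\eta_t$, and include the last term in $\mathbf n_t$. This gives the required equation.

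**Rescaled memory.** In this case
$$\mathbf w_{t+1}-\eta_{t+1}\tilde{\mathbf u}_{t+1}=\mathbf w_t-\eta_t(\tilde{\mathbf u}_t+\tilde{\mathbf g}_t),$$
so the last term of (4) is absent. Moreover,
$$\|\eta_{t+1}\mathbf u_{t+1,k}\|\le\varrho\big(\|\eta_t\mathbf u_{t,k}\|+\eta_t\kappa G/p\big).$$
Thus $\|\eta_t\mathbf u_{t,k}\|$ is bounded by a deterministic square-summable sequence, and (7) holds. ∎
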